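\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathcal G}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\RMSE}{\operatorname{RMSE}}

\begin{document}

\title{Polynomial rates for a sustained stochastic intervention under spatial spillover: Can the effect of issuing more heat alerts everywhere be learned?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many deaths would have occurred if the odds of a heat alert had been raised in every county on every day? When effects carry over in time and spill over in space, inverse probability weighting needs a product of weights over a growing region, and its variance explodes. We show that the effect can nevertheless be estimated at a polynomial rate in the number $n$ of site-days. We assume bounded outcomes, latent states with nearest-neighbor Markov dynamics, a mixing condition, and treatments drawn independently across sites given the past, with known propensity scores. We do not assume overlap, stationarity or a parametric outcome model. First, for sites in $d$-dimensional space whose regions forget a disturbance within $r$ days whatever their surroundings do, we construct signed weights with root mean squared error at most $n^{-1/(2+Cg)}$, up to logarithms. Here $g=\max\{\kappa,\kappa^{1/(d+1)}\}$, and $\kappa$ bounds the summed $\chi^2$ divergence of the intervention over a space-time cube of side $r$. Second, on a large grid with a constant propensity score, no estimator improves on this rate except in the value of $C$. Third, on that grid, every estimator with nonnegative weights computed from the treatments is slower than any power of $n$ in the worst case. The same holds for all estimators if ordinary rapid mixing replaces the regional condition. Finally, under Dobrushin's contraction condition, we obtain a polynomial rate on every network of bounded degree.

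\medskip\noindent\emph{Key words:} Cluster expansion; Incremental propensity score; Interference; Minimax rate; Multi-site time series
\end{abstract}

\section{Introduction}

A weather service that changes its criteria for heat alerts changes them for whole seasons and for many counties at once. To evaluate such changes, Wu et al.\ (2024) adapted the incremental intervention of Kennedy (2019) to daily data from 2,837 U.S.\ counties. Their incremental time-varying propensity score (ItvPS) intervention multiplies the odds of an alert by a factor $\delta$, and it remains meaningful on cool days when an alert is impossible. They defined the effect of intervening throughout the study, but estimated only the effect of intervening for a few days, under the assumption that counties do not affect one another. They listed spillover and the instability of long products of weights as problems for future work.

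Three difficulties stand in the way of the nationwide, sustained effect. First, an alert can act through unrecorded variables, such as frailty, alert fatigue or hospital load, which persist and pass between counties. An outcome may then depend nonlinearly on alerts that are arbitrarily old and distant. Second, the analyst does not choose the design, so the data need not contain any large region that followed the new policy for long. Third, counties and seasons differ, so there may be no common outcome model to fit.

Earlier work removes at least one of these difficulties by assumption. Bojinov and Shephard (2019) and Papadogeorgou et al.\ (2022) intervene for a fixed number of periods. Leung (2022) and Jia et al.\ (2023) obtain polynomial rates by randomizing whole clusters. Kandiros et al.\ (2026) give a minimax theory for experiments in which only direct neighbors interfere. Tchetgen Tchetgen et al.\ (2021) use parametric models, and Shi et al.\ (2023) use observed states and a mean-field approximation. The closest result is that of Hu and Wager (2023). For independent units with latent Markov states, they show that weighting the last $O(\log n)$ periods attains the minimax error $n^{-1/(2+\zeta t_{\rm mix})}$, where $t_{\rm mix}$ is a mixing time and $e^\zeta$ bounds the one-period weight.

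That argument does not give a polynomial rate in space. Under a contraction condition, influence in a networked Markov system decays exponentially with distance (Qu et al., 2020), so a window of radius $R$ leaves a bias $e^{-cR}$. In the plane the window contains about $R^3$ site-days, so its weight has variance $e^{CR^3}$. Balancing the two gives an error $\exp\{-c(\log n)^{1/3}\}$.

We show that this loss is unavoidable for nonnegative weights and that signed weights remove it. When each region forgets its own past, influence from far away travels along thin branching paths, and the contribution of a path decays exponentially in its \emph{volume}. Inclusion--exclusion over all paths of volume $O(\log n)$ then has polynomially small bias and polynomial variance. To our knowledge, these are the first polynomial rates for the global effect when general latent states propagate between sites and treatments are not clustered.

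Several tools are borrowed. Truncated expansions of the product weight appear in Cortez-Rodriguez et al.\ (2023), who assume low-order interactions among direct neighbors. Farias et al.\ (2022) expand a policy value around the observed policy. The principle that mixing under all boundary conditions yields a convergent cluster expansion comes from statistical mechanics (Dobrushin and Shlosman, 1987; Olivieri and Picco, 1990; see Maes and Shlosman, 1991, for a dynamic criterion). So does inclusion--exclusion over connected clusters (Rigol et al., 2006). For general networks we use the interpolation method of Barvinok (2016), with a restriction to connected sets in the spirit of Patel and Regts (2017). Our lower bound builds on the hidden resetting chain of Hu and Wager (2023).

Section~\ref{setup} gives the notation, and Section~\ref{estimand} the estimand and assumptions. Section~\ref{estimation} presents the estimator and its error bound. Section~\ref{lower} gives the lower bounds, Section~\ref{network} treats general networks, and Section~\ref{discussion} discusses limitations. The proofs are in the Supplementary Materials that follow.

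\section{Set up}\label{setup}

\subsection{Mathematical Notations}

There are $N$ sites, $T$ days and $n=NT\ge2$ site-days, written $u$ or $v=(i,t)$. Site $i$ has a known set of neighbors $\mathcal N_i$ that contains $i$, and the neighbor relation is symmetric. Each site-day has a treatment $W_v\in\{0,1\}$, a state $X_v$ in a standard Borel space, and an outcome $Y_v=y_v(X_v)\in[0,1]$. The state may include recent treatments, recorded covariates and unrecorded variables.

We condition on the initial states and on exogenous covariates such as the weather. These may have any dependence in space and time, and they are absorbed into the subscripts. The $\sigma$-field $\G_t$ is generated by all states and treatments through day $t$, and it is trivial for $t\le0$.

The propensity score is $p_{i,t}=\Pr(W_{i,t}=1\mid\G_{t-1})$. For $\delta\in(0,\infty)$, the ItvPS intervention replaces a score $p$ by $p^\delta=\delta p/(\delta p+1-p)$. Its weight and centered weight at $u$ are
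\[
\ell_u=\frac{\delta W_u+1-W_u}{\delta p_u+1-p_u},\qquad \eta_u=\ell_u-1 .
\]
Given the past, $\eta_u$ has mean zero and variance $\chi(p_u)$, where
\[
\chi(p)=\frac{(\delta-1)^2p(1-p)}{(\delta p+1-p)^2}\le\frac{(\delta-1)^2}{4\delta}.
\]
This is the $\chi^2$ divergence of the intervened assignment from the observed one. We write $\eta_U=\prod_{u\in U}\eta_u$ and $\bar\delta=\max(\delta,1/\delta)$. Distances in $\mathbb Z^d$ are in the maximum norm, and total variation distance is the largest difference in the probability of an event.

\subsection{Motivating Example}

In the heat alert study $d=2$, $n$ is about $6.7$ million, and the largest odds ratio is $\delta=10$. Suppose for illustration that every propensity score equals $0.025$, roughly the overall frequency of alerts. Then $\chi(p)\approx1.32$. The product weight for one county and eight neighbors over three days has second moment $\{1+\chi(p)\}^{27}\approx7\times10^9$, which far exceeds $n$.

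Much of this variance pays for interactions that may be negligible. If $L_1$ and $L_2$ are the weights of two groups of county-days, then
\[
L_1L_2=1+(L_1-1)+(L_2-1)+(L_1-1)(L_2-1).
\]
When the weights are highly variable, the last term has the largest variance, and it is needed only if the two groups interact in their effect on the outcome. Dropping it leaves $L_1+L_2-1$, which can be negative. Our task is to decide which terms can be dropped when no interaction is exactly zero.

\section{Causal Estimand and Identification}\label{estimand}

\subsection{General Estimand}

For a set $A$ of site-days, let $P^A$ be the law of the system when the intervention is applied on $A$ and the observed assignment rule is used elsewhere. Let $\mu_v(A)$ be the mean of $Y_v$ under $P^A$. Our estimand is
\[
\bar\tau=\frac1n\sum_v\mu_v(\text{all site-days}).
\]
This is the general estimand of Wu et al.\ (2024, Section 3.1), with all sites intervened on together. Subtracting the observed mean outcome turns it into the effect of the policy.

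\subsection{Assumptions and Identification}

\begin{assumption}[Local dynamics]\label{a1}
Given $\G_{t-1}$, the pairs $(W_{i,t},X_{i,t})$ are independent across sites, with
\[
p_{i,t}=\pi_{i,t}(X_{\mathcal N_i,t-1}),\qquad
X_{i,t}\mid\G_{t-1},W_{i,t}\ \sim\ K_{i,t}(\cdot\mid X_{\mathcal N_i,t-1},W_{i,t}).
\]
\end{assumption}

The kernels $K_{i,t}$ are unknown and may all differ. An alert can affect a county $k$ steps away after $k$ days. Propensity scores may respond to past alerts and outcomes, and may equal $0$ or $1$.

\begin{assumption}[Unconfoundedness]\label{a2}
Each $\pi_v$ is a known function of recorded variables, so that $(p_v,W_v,Y_v)$ is observed for all $v$. The intervention changes $\pi_v$ to $\pi_v^\delta$ and leaves $K_v$ unchanged.
\end{assumption}

Multiplying the probability of $W_u$ by $\ell_u$ gives its probability under the intervention, also when $p_u\in\{0,1\}$. Hence, as in Kennedy (2019), for any set $A$ of site-days no later than $v$,
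\begin{equation}\label{id}
\mu_v(A)=E\Big(Y_v\prod_{u\in A}\ell_u\Big).
\end{equation}
Thus $\bar\tau$ is identified. The next two assumptions make it estimable.

\begin{assumption}[Geography]\label{a3}
Each site has a known location in $\mathbb Z^d$, $d\ge1$. At most $\nu$ sites share a location, and neighbors are at distance at most $1$.
\end{assumption}

Fix an integer $r\ge1$. For $c\in\mathbb Z^d$, the \emph{cell} $c$ is the cube $rc+\{0,\dots,r-1\}^d$, together with the sites located in it. The site-days that cell $c$ can influence in the $r$ days after day $s$ lie in the cone
\[
\mathcal D(c,s)=\{(j,s+k):1\le k\le r,\ \text{site $j$ is within distance $k$ of cell $c$}\}.
\]
Put $D=3^d$ and $\varepsilon_d=6^{-D(D+1)}$.

\begin{assumption}[Regional mixing at scale $r$]\label{a4}
Take any cell $c$, any day $0\le s\le T-r$ and any set $A$. Hold the states outside $\mathcal D(c,s)$ at arbitrary values, and generate the states inside it by the transitions of $P^A$. Then changing the day-$s$ states in cell $c$ changes the law of the day-$(s+r)$ states by at most $\varepsilon_d$ in total variation.
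\end{assumption}

In words, a region forgets a disturbance within $r$ days, whatever happens around it. The following classical condition is sufficient. Let $M^0_v(\cdot\mid x)$ and $M^1_v(\cdot\mid x)$ be the laws of $X_v$ given the previous day's states $x$, when $W_v$ is drawn without and with the intervention. For $a\in\{0,1\}$, let $c^a_{v,j}$ be the largest change of $M^a_v(\cdot\mid x)$ in total variation when only $x_j$ changes.

\begin{assumption}[Dobrushin contraction]\label{a5}
For some $\rho\in(0,1)$, we have $\sum_jc^a_{v,j}\le\rho$ for all $v$ and for $a=0,1$.
\end{assumption}

To see that this suffices, couple two runs in a cone maximally at each site-day. By induction, a site-day $k$ days into the cone disagrees with probability at most $\rho^k$. So Assumption~\ref{a4} holds for every $r$ with $\nu(3r)^d\rho^r\le\varepsilon_d$.

Finally, we measure the strength of the intervention on the scale $r$. Put $\zeta_u=\sup_x\chi\{\pi_u(x)\}$. Let $\kappa>0$ bound the sum of $\zeta_u$ over any one cell during any $r$ consecutive days, and define
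\[
g(\kappa)=\max\{\kappa,\kappa^{1/(d+1)}\}.
\]
A finite $\kappa$ that does not depend on $n$ always exists. Site-days on which an alert is impossible or certain contribute nothing to it.

\section{Estimation and Inference}\label{estimation}

\subsection{Weighted Estimation}

Fix $v=(i,t)$ and put $\bar k=\lceil t/r\rceil$. For $1\le k\le\bar k$, \emph{slab} $k$ consists of the study days in $(t-kr,\,t-(k-1)r]$. The \emph{block} $b=(c,k)$ consists of cell $c$ during slab $k$, and it has weight $L_b=\prod_{u\in b}\ell_u$. For a set $H$ of cells, let $H^+$ be the set of cells whose index is within distance $1$ of $H$.

A \emph{history} is a sequence $\mathbf H=(H_0,\dots,H_{\bar k-1})$ of sets of cells, possibly empty, in which $H_0$ consists of the cell of site $i$ and $H_k\subseteq H_{k-1}^+$. Its size and footprint are
\[
|\mathbf H|=\sum_k|H_k|,\qquad B(\mathbf H)=\{(c,k):1\le k\le\bar k,\ c\in H_{k-1}^+\}.
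\]
A history is a branching path, traced backward in time, along which influence could reach $v$. Let $\mathcal S_m(v)$ be the family of sets of blocks that are contained in the footprint of some history of size at most $m$. Our estimator is
\begin{equation}\label{est}
\hat\tau_m=\frac1n\sum_v\omega_vY_v,\qquad
\omega_v=\sum_{S\in\mathcal S_m(v)}\ \prod_{b\in S}(L_b-1).
\end{equation}
Summing over all sets $S$ would give the full product weight. The truncated sum has at most $2\cdot4^{Dm}$ terms, so it can be computed in polynomial time when $d$ is fixed and $m=O(\log n)$.

\subsection{Statistical Inference}

\begin{theorem}[Polynomial rate]\label{t1}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold. There is a constant $C_d$, depending only on $d$, such that for $m=\lceil\log n/\{2+C_d\,g(\kappa)\}\rceil$,
\[
\RMSE(\hat\tau_m):=\{E(\hat\tau_m-\bar\tau)^2\}^{1/2}
\le C(\log n)^{(d+1)/2}\;n^{-1/\{2+C_d\,g(\kappa)\}},
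\]
where $C$ depends only on $d,\nu,r$ and $\kappa$.
\end{theorem}

The proof is in Section~S.2. The bound holds for all $N$ and $T$, so by Markov's inequality, $\hat\tau_m$ plus or minus $\alpha^{-1/2}$ times the bound is a finite-sample confidence interval of level $1-\alpha$. For fixed $r$, the exponent approaches $1/2$ as $\delta\to1$ or as the propensity scores approach $0$ or $1$ uniformly.

A polynomial rate survives estimation of the propensity scores, without sample splitting, although we do not retain the same exponent.

\begin{corollary}[Estimated propensity scores]\label{c1}
In the setting of Theorem~\ref{t1}, replace the scores in \eqref{est} by any estimates $\hat p_u\in[0,1]$ with $n^{-1}\sum_uE|\hat p_u-p_u|\le n^{-a}$ for some $a>0$. There are constants $C,\theta>0$, depending only on $d,\nu,r,\delta$ and $a$, such that the choice $m=\lceil\theta\log n\rceil$ gives mean absolute error at most $Cn^{-\theta}$.
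\end{corollary}

\section{Lower Bounds}\label{lower}

In this section the sites form a full cubic grid in $\mathbb Z^d$, and all sites within distance $1$ are neighbors. Every propensity score equals a known $p\in(0,1)$, the data are the treatments and outcomes, and $\delta\ne1$. Let $\mathcal M_r$ be the class of such systems that satisfy Assumptions~\ref{a1}--\ref{a4} at scale $r$, and put $\kappa=\chi(p)r^{d+1}$. The constant $C$ depends only on $d,r,p$ and $\delta$.

\begin{theorem}[Minimax lower bound]\label{t2}
There is a constant $c_0>0$, depending only on $d$ and an upper bound for $\bar\delta$, such that if $\min(N^{1/d},T)\ge C\log n$, every estimator $\hat\tau$ satisfies
\[
\sup_{\mathcal M_r}\RMSE(\hat\tau)\ge\frac{n^{-1/\{2+c_0\,g(\kappa)\}}}{C\log n}.
\]
\end{theorem}

The proof is in Section~S.3. Writing the minimax error as $n^{-\theta}$, Theorems~\ref{t1} and~\ref{t2} show that for large $n$
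\[
\frac1\theta-2\asymp\max\{\kappa,\kappa^{1/(d+1)}\},
\]
uniformly in $r$ and $p$ and over bounded $\bar\delta$. For strong interventions, the space-time volume $r^{d+1}$ takes the place of the mixing time in the rate of Hu and Wager (2023). For weak interventions the cost is $\kappa^{1/(d+1)}$, which is larger than $\kappa$, because influence can arrive by many routes.

The next result shows that the signs of the weights and the regional form of the mixing condition are both needed.

\begin{theorem}[Obstacles to a polynomial rate]\label{t3}
Let $\min(N^{1/d},T)\ge C\log n$. The worst-case root mean squared error is at least $\exp\{-C(\log n)^{1/(d+1)}\}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The class is $\mathcal M_r$, and the estimator is $\omega_0+n^{-1}\sum_v\omega_vY_v$, where $\omega_0$ and $\omega_v\ge0$ are any functions of all the treatments.
\item[(b)] The estimator is arbitrary, and Assumption~\ref{a4} is replaced in the definition of the class by rapid mixing: under every $P^A$, changing all states on one day changes the law of the states in any set $U$ of sites, $k\ge1$ days later, by at most $|U|2^{1-k}$ in total variation.
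\end{enumerate}
\end{theorem}

The proof is in Section~S.4. Part (a) covers inverse probability weighting over windows of any shape, its clipped and normalized versions, and nonnegative weights that balance functions of the treatments. Part (b) contrasts with the case of independent sites, where ordinary mixing gives a polynomial rate.

\section{Extension to General Networks}\label{network}

Travel and hospital referrals can link distant sites. In such networks balls may grow exponentially, and the cells of Section~\ref{estimand} are not available. We instead expand over single site-days and damp the terms of high order.

Suppose that $|\mathcal N_i|\le\Delta$ for all $i$. A \emph{lineage} of $v$ is a set of site-days that contains $v$, in which every other member $(j,s)$ is followed by a member $(j',s+1)$ with $j'\in\mathcal N_j$. Let $\size_v(U)$ be the smallest cardinality of a lineage of $v$ containing $U$, or infinity if there is none. Put
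\[
\sigma=\frac{(1-\rho)^2}{96\Delta^2},\qquad
\varphi(\xi)=-\frac\sigma2\log\{1-(1-e^{-2/\sigma})\xi\}.
\]
Then $\varphi$ is the generating function of a logarithmic distribution on the positive integers. For an integer $J$, let $a_k$ be the probability that the sum of $k$ independent draws from it is at most $J$. Define
\begin{equation}\label{est2}
\tilde\tau_{J,m}=\frac1n\sum_vY_v\sum_{U:\ \size_v(U)\le m}a_{|U|}\,\eta_U .
\end{equation}

\begin{theorem}[Networks of bounded degree]\label{t4}
Suppose that Assumptions~\ref{a1}, \ref{a2} and~\ref{a5} hold and that $|\mathcal N_i|\le\Delta$ for all $i$. There are constants $C,\theta>0$, depending only on $\Delta,\rho$ and $\delta$, and integers $J,m\le C\log n$, depending only on these parameters and $n$, such that
\[
\RMSE(\tilde\tau_{J,m})\le Cn^{-\theta}.
\]
\end{theorem}

The proof is in Section~S.5. It shows that contraction makes the mean outcome bounded and analytic in a fixed complex neighborhood of the segment joining the two policies. The coefficients $a_k$ perform the analytic continuation from one end to the other.

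\section{Discussion}\label{discussion}

For locally interacting sites that mix regionally, the effect of intervening everywhere and always can be estimated at a polynomial rate, and the order of the exponent is set by the single number $\kappa$. The proofs of Theorems~\ref{t1} and~\ref{t4} use the intervention only through its local likelihood ratios and the bounds $\zeta_u$. They therefore also apply to the contrast between treating all units and treating none in a Bernoulli experiment, under the corresponding mixing assumptions.

Several limitations remain. First, the constants $c_0$ and $C_d$ do not match, so we have not found the exact minimax exponent. We also make no claim that the exponents in Corollary~\ref{c1} and Theorem~\ref{t4} are optimal. Second, the constants are poor. The results concern what can be learned as $n$ grows, and we report no simulations or reanalysis of the heat alert data. Third, the estimators take $r$ and $\kappa$, or $\rho$, as inputs. Fourth, the assumptions can fail in the application. Counties that share one alert decision must be merged into one site, and a propensity score that depends on a season-long running total may force $r$ to be as long as a season. Choosing the scale from the data and sharpening the constants are natural next steps.

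\section*{Supplementary Materials}

\subsection*{S.1\quad Two variance lemmas}

Both lemmas use only Assumption~\ref{a1}.

\begin{lemma}\label{l1}
Let $U$ range over sets of site-days after day $s$, and let the numbers $b_U$ be nonrandom. For any states on day $s$,
\[
E\Big\{\Big(\sum_Ub_U\eta_U\Big)^2\,\Big|\,\G_s\Big\}\le\sum_Ub_U^2\prod_{u\in U}\zeta_u .
\]
\end{lemma}

\begin{proof}
Take a site-day $u$ on the last day involved, and write the sum as $F_0+\eta_uF_1$, where neither $F_0$ nor $F_1$ involves $\eta_u$. Given the previous days and the other treatments of that day, $F_0$ and $F_1$ are fixed, while $\eta_u$ has mean zero and variance at most $\zeta_u$. So the left side is at most $E(F_0^2\mid\G_s)+\zeta_uE(F_1^2\mid\G_s)$. Induct on the number of site-days.
\end{proof}

In the next lemma, distance is either distance between locations or graph distance.

\begin{lemma}\label{l2}
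For each $v=(i,t)$, let $G_v$ be a function of the states and treatments on days $t-h,\dots,t$ within distance $3h$ of $i$. Suppose that $EG_v^2\le V$, that $|E(G_v\mid\G_{t-h})-EG_v|\le b$, and that every ball of radius $12h$ has at most $Q$ sites. Then $n^{-1}\sum_vG_v$ has standard deviation at most $b+(2hQV/n)^{1/2}$.
\end{lemma}

\begin{proof}
Put $\tilde G_v=G_v-E(G_v\mid\G_{t-h})$, so that $E\tilde G_v^2\le V$. Let $v'=(i',t')$ with $t'\ge t$. If $t'\ge t+h$, conditioning on $\G_{t'-h}$ gives $E\tilde G_v\tilde G_{v'}=0$. Otherwise condition on $\G_{t-h}$. Influence travels one step per day, so each of $\tilde G_v$ and $\tilde G_{v'}$ is then determined by the random draws made within distance $6h$ of its own site. If $i$ and $i'$ are more than $12h$ apart, the two are conditionally independent, and again $E\tilde G_v\tilde G_{v'}=0$. Each $\tilde G_v$ is thus correlated with at most $2hQ$ terms, and the claim follows from the triangle inequality in $L^2$.
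\end{proof}

\subsection*{S.2\quad Proofs of Theorem~\ref{t1} and Corollary~\ref{c1}}

Fix $v=(i,t)$. For a set $A$ of blocks, let $P^A_k$ map a function of the states at the end of slab $k$ to its expectation under $P^A$, given the states just before that slab. Then $\mu_v(A)$ is $P^A_{\bar k}\cdots P^A_1y_v$ evaluated at the initial states. If $F$ depends only on the cells in $H$, then $P^A_kF$ depends on the states only through $H^+$, and on $A$ only through the blocks $H^+\times\{k\}$.

For a function $F$ of one day's states, let $R_cF$ be the function obtained by fixing the states in cell $c$ at reference values. Put $\partial_cF=F-R_cF$ and $\partial_H=\prod_{c\in H}\partial_c$. Let $\|F\|$ be the supremum norm.

\medskip\noindent\emph{Step 1: forgetting multiplies across cells.} We claim that for $k<\bar k$ and every set $H$ of cells,
\begin{equation}\label{mult}
\|\partial_HP^A_kF\|\le(6^{-D}/3)^{|H|}\,\|F\| .
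\end{equation}
Choose $H'\subseteq H$ with $|H'|\ge|H|/D$ whose indices are congruent modulo $3$. The cones of these cells in slab $k$ are disjoint, since the cone of $c$ lies over $\{c\}^+$. Any site-day of the slab whose transition reads a starting state in $c$, or a state in the cone of $c$, belongs to that cone. Hence the law of the states outside these cones does not depend on the starting states in $H'$. Given the outside states, the cones are independent, and each has the law described in Assumption~\ref{a4}.

It follows that $\partial_{H'}P^A_kF$ is an average of integrals of $F$ against products of $|H'|$ signed measures, each of absolute mass at most $2\varepsilon_d$. Each remaining $\partial_c$ at most doubles the norm. The total factor is at most $2^{|H|}\varepsilon_d^{|H|/D}$, which is \eqref{mult}.

\medskip\noindent\emph{Step 2: bias.} The operators $\Pi_H=\partial_H\prod_{c\notin H}R_c$ sum to the identity. The function $\Pi_HF$ depends only on the cells in $H$, has norm at most $\|\partial_HF\|$, and vanishes if $F$ does not depend on some cell of $H$. Inserting this decomposition after each full slab gives
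\[
\mu_v(A)=\sum_{\mathbf H}w_{\mathbf H}(A),\qquad
w_{\mathbf H}(A)=P^A_{\bar k}\,\Pi_{H_{\bar k-1}}P^A_{\bar k-1}\cdots\Pi_{H_1}P^A_1y_v ,
\]
evaluated at the initial states, where only histories contribute. The term $w_{\mathbf H}(A)$ depends only on $A\cap B(\mathbf H)$. If $|\mathbf H|=j$, then $|B(\mathbf H)|\le Dj$, and $|w_{\mathbf H}(A)|\le(6^{-D}/3)^{j-1}$ by \eqref{mult}.

There are at most $2^{Dj}$ histories of size $j$. Indeed, list the cells of a history level by level in lexicographic order, and record for each which of its $D$ adjacent cells lie in the next level. These $Dj$ bits determine the history.

For a function $f$ of sets of blocks, let $I_Sf=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(A)$. By \eqref{id}, $E\{Y_v\prod_{b\in S}(L_b-1)\}=I_S\mu_v$. By M\"obius inversion, these terms sum over all $S$ to the mean of $Y_v$ under the full intervention. Moreover $I_Sw_{\mathbf H}=0$ unless $S\subseteq B(\mathbf H)$, and
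\[
\sum_S|I_Sw_{\mathbf H}|\le3^{|B(\mathbf H)|}\max_A|w_{\mathbf H}(A)| .
\]
Only histories of size greater than $m$ contribute to sets $S\notin\mathcal S_m(v)$. The absolute bias of $\omega_vY_v$ is therefore at most
\begin{equation}\label{bias}
\sum_{j>m}2^{Dj}3^{Dj}(6^{-D}/3)^{j-1}\le2\cdot6^D\,3^{-m}.
\end{equation}

\medskip\noindent\emph{Step 3: second moment of the weight.} We have $L_b-1=\sum_{\emptyset\ne U\subseteq b}\eta_U$, and the blocks are disjoint. So each $\eta_U$ appears in $\omega_v$ at most once. Since $\prod_{u\in b}(1+\zeta_u)-1\le x:=e^\kappa-1$, Lemma~\ref{l1} bounds $E\omega_v^2$ by $\sum_{S\in\mathcal S_m(v)}x^{|S|}$. The same bound holds given any states on day $t-mr$, since only the first $m$ slabs are involved. We claim that
\begin{equation}\label{second}
\sum_{S\in\mathcal S_m(v)}x^{|S|}\le V:=2\exp\{C_d\,g(\kappa)m\}.
\end{equation}
Summing over histories and over subsets of their footprints gives the bound $2\cdot2^{Dm}e^{\kappa Dm}$. This proves \eqref{second} if $x>4^{-(d+1)}$.

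Suppose that $x\le4^{-(d+1)}$, so that $x\le2\kappa$. A footprint is a connected subset of $\mathbb Z^{d+1}$, with points at distance $1$ adjacent, and it contains the block of $v$. For a history of size at most $m$, a walk of at most $2Dm$ steps from that block visits the whole footprint. List the members of $S$ in order of first visit. Then $S$ is determined by a sequence of $|S|$ displacements in $\mathbb Z^{d+1}$ of total length at most $2Dm$. For any $\lambda>0$, this gives
\[
\sum_{S\in\mathcal S_m(v)}x^{|S|}\le e^{2Dm\lambda}\sum_{k\ge0}\Big(x\sum_{z\in\mathbb Z^{d+1}}e^{-\lambda\|z\|_\infty}\Big)^k .
\]
Because $\|z\|_\infty\ge\|z\|_1/(d+1)$, the sum over $z$ is at most $\{1+2(d+1)/\lambda\}^{d+1}$. With $\lambda=8(d+1)x^{1/(d+1)}$, the ratio of the geometric series is at most $(x^{1/(d+1)}+1/4)^{d+1}\le1/2$. This proves \eqref{second}.

\medskip\noindent\emph{Step 4: variance of the average.} Let $\osc_cF$ be the largest change in $F$ when only the states in cell $c$ change. For the transition operator $P$ of a full slab, the conditioning in Step~1, applied to one cone, gives
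\[
\osc_c(PF)\le\varepsilon_d\sum_{c'\in\{c\}^+}\osc_{c'}F .
\]
So each slab shrinks $\sum_c\osc_cF$ by a factor $D\varepsilon_d\le e^{-1}$.

Let $G_v=\omega_vY_v$, let $1\le m\le\lceil\log n\rceil$, and put $h=(m+\lceil\log n\rceil)r$. If $t>h$, then $E(G_v\mid\G_{t-mr})$ is a function of at most $(2m+3)^d$ cells, and it is bounded by $V^{1/2}$. Going back $\lceil\log n\rceil$ further slabs gives
\[
|E(G_v\mid\G_{t-h})-EG_v|\le2(2m+3)^dV^{1/2}/n .
\]
If $t\le h$, the left side is zero. Lemma~\ref{l2}, with $Q=\nu(24h+1)^d$, and \eqref{bias} now give
\begin{equation}\label{general}
\RMSE(\hat\tau_m)\le C\big\{e^{-m}+(\log n)^{(d+1)/2}e^{C_dg(\kappa)m/2}n^{-1/2}\big\}.
\end{equation}
The stated choice of $m$ proves Theorem~\ref{t1}. \qed

\medskip
For Corollary~\ref{c1}, note that $\ell_u$ is a bounded Lipschitz function of $p_u\in[0,1]$, with constants depending only on $\delta$. Each $\omega_v$ is a sum of at most $2\cdot4^{Dm}$ products of at most $Dm$ block factors, and each $p_u$ enters at most $Cm^{d+1}$ weights. Replacing $p$ by $\hat p$ therefore changes $\hat\tau_m$ by at most $e^{Cm}n^{-1}\sum_u|\hat p_u-p_u|$. Combine this with \eqref{general}, bound $\kappa$ in terms of $d,\nu,r$ and $\delta$, and take $\theta$ small enough. \qed

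\subsection*{S.3\quad Proof of Theorem~\ref{t2}}

Write $E_0$ and $E_1$ for expectation when the treatments are independent Bernoulli variables with means $p$ and $p^\delta$. The \emph{null system} has independent fair coins as outcomes and no other state. It belongs to $\mathcal M_r$ and has $\bar\tau=1/2$.

\medskip\noindent\emph{Step 1: a two-point bound.} Consider a system whose outcomes are independent given the treatments. Suppose that $n'$ of them have conditional mean $(1+f)/2$, where in each case $f$ is a copy of one function of the treatments, and that the others are fair coins. The Kullback--Leibler divergence of its data from those of the null system is at most $nE_0f^2$. The two estimands differ by $n'E_1f/(2n)$. By Le Cam's method (Tsybakov, 2009, Theorem 2.2), if $E_0f^2\le1/n$, then under one of the two systems every estimator has
\begin{equation}\label{lecam}
\RMSE(\hat\tau)\ge c_1(n'/n)\,E_1f ,
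\end{equation}
where $c_1>0$ is an absolute constant.

\medskip\noindent\emph{Step 2: systems that pass a hidden token.} Let the grid have a corner at the origin. Each site-day creates a label, which consists of its treatment and a token that may be blank. The state $X_{i,t}$ holds $Y_{i,t}$ and the labels of all $(j,t-k)$ with $\|j-i\|_\infty\le k\le r-1$. Each entry with $k\ge1$ is copied from the previous state of a fixed neighbor within distance $k-1$ of $j$.

Call the sites in $r\mathbb Z^d$ \emph{hubs}, and call $(i,t)$ a \emph{hub-day} if $i$ is a hub and $r$ divides $t$. Tokens are blank except on hub-days. On a hub-day, an independent coin makes the token blank with probability $1-\gamma$, where $\gamma=\varepsilon_d/D$. Otherwise the token is computed by any rule from the site's treatment, its neighbors' previous states and fresh randomness. These inputs include the tokens of the adjacent hubs $r$ days earlier. The outcome depends only on the site's own token and fresh randomness.

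Every such system is in $\mathcal M_r$. To check Assumption~\ref{a4}, run two copies in a cone with the same treatments and randomness. The cone contains at most $D$ hub-days, so with probability at least $1-\varepsilon_d$ the coins make all its tokens blank. On this event all labels and outcomes created in the cone agree. An entry of a day-$(s+r)$ state is at most $r-1$ days old, so it was either created in the cone or copied from a fixed outside state after day $s$. The two final configurations therefore coincide.

\medskip\noindent\emph{Step 3: a statistic for each hub-day.} Let $r'=\lceil r/2\rceil$. The hub-day $(i,t)$ has access to the treatments of the sites $i+\{0,\dots,r'-1\}^d$ on days $t-r+1,\dots,t-r+r'$, because $r'-1\le r-r'$. These sets are disjoint for different hub-days. Let $L$ be the product of $\ell_u$ over one of them. Since $\ell_u\le\bar\delta$,
\begin{equation}\label{aff}
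1-E_0\sqrt{\ell_u}=\frac12E_0\frac{(\ell_u-1)^2}{(\sqrt{\ell_u}+1)^2}\ge\frac{\chi(p)}{8\bar\delta}.
\end{equation}
Hence $E_0\sqrt L\le e^{-\kappa'}$, where $\kappa'=\kappa/(2^{d+4}\bar\delta)$. We choose a function $\phi$ of $L$ with $|\phi|\le1$, an integer $J$ and a number $b>0$ so that the average $\bar\phi$ of $J^{d+1}$ independent copies of $\phi$ satisfies
\begin{equation}\label{ratio}
E_0\bar\phi^2\le e^{-b}(E_1\phi)^2 .
\end{equation}

If $\kappa'>4$, take $\phi=1\{L>1\}$ and $J=1$. Both $E_0\phi$ and $1-E_1\phi$ are at most $E_0\sqrt L$. So $E_1\phi\ge1/2$, and \eqref{ratio} holds with $b=\kappa'/2$.

If $\kappa'\le4$, put $\phi_0=(L-1)/(L+1)$ and $\phi=(\phi_0-E_0\phi_0)/2$. Let $\beta=E_0\{(L-1)^2/(L+1)\}$. Then
\[
2\ge\beta\ge E_0(\sqrt L-1)^2\ge2(1-e^{-\kappa'})\ge\kappa'/3 .
\]
Also $E_0\phi=0$, $E_1\phi=\beta/2$ and $E_0\phi^2\le\beta/4$. So \eqref{ratio} holds with $J=\lceil(e/\beta)^{1/(d+1)}\rceil$ and $b=1$.

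Define $a>0$ by $e^{-a}=\gamma^{3J}E_1\phi$. In the first case $a$ is bounded in terms of $d$. In the second, $\log(2/\beta)\le(d+1)J$, so $a$ is at most $(\kappa')^{-1/(d+1)}$ times a constant depending on $d$. In both cases $b/a\ge c_0\,g(\kappa)$, with $c_0$ as in the theorem.

\medskip\noindent\emph{Step 4: the alternative.} Let $k=\lceil\log n/(2a+b)\rceil$. Tile the study with boxes of side $Jr$ and duration $(3Jk+1)r$, ignoring any remainder. The hypothesis on $N$ and $T$ gives $n'\ge n/(C\log n)$ boxes.

In each box, the corner hub creates a token of value $1$ on its first hub-day. The token carries a random itinerary with $k$ stages, each of $3J$ steps of $r$ days. For each stage the itinerary picks, independently and uniformly, one of the $J^d$ hubs of the box and one of the middle $J$ steps. The token walks to that hub during the first $J$ steps and waits there. At the chosen step its value is multiplied by that hub-day's $\phi$. It returns to the corner during the last $J$ steps. Once blanked, it stays blank. Inputs that cannot arise in this process produce a blank token.

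The outcome on the corner's last hub-day is Bernoulli with mean $(1+\text{value})/2$, where a blank has value $0$. All other outcomes are fair coins. Averaging over the hidden itinerary and coins puts us in the setting of Step~1 with
\[
f=\gamma^{3Jk+1}\prod_{l=1}^k\bar\phi_l ,
\]
where the $\bar\phi_l$ are independent copies of $\bar\phi$. By \eqref{ratio}, $E_0f^2\le e^{-(2a+b)k}\le1/n$, while $E_1f=\gamma e^{-ak}\ge\gamma e^{-a}n^{-1/(2+b/a)}$. Now \eqref{lecam} proves the theorem. \qed

\subsection*{S.4\quad Proof of Theorem~\ref{t3}}

In both parts $J=\lceil C'(\log n)^{1/(d+1)}\rceil$, with $C'$ large in terms of $p$ and $\delta$.

\medskip\noindent\emph{Part (a).} Use the construction of Section~S.3 with one stage, and with $\phi$ equal to the hub-day's own treatment. Let $\mathcal H$ be the set of final corner hub-days, so that $|\mathcal H|\ge n/(C\log n)$. An outcome in $\mathcal H$ has conditional mean $(1+a\bar W_v)/2$, where now $a=\gamma^{3J+1}$ and $\bar W_v$ is an average of $J^{d+1}$ treatments. Compare this system with the null system, and with the system of independent Bernoulli outcomes that have mean $(1+a)/2$ on $\mathcal H$ and $1/2$ elsewhere. With $b=a|\mathcal H|/(2n)$, the three estimands are $1/2+bp^\delta$, $1/2$ and $1/2+b$.

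Put $\beta=|p^\delta-p|$, and suppose that the root mean squared error is at most $b\beta/16$ in all three systems. Write $\langle\cdot\rangle$ for $E_0$ followed by averaging over $v\in\mathcal H$. Comparing biases gives
\[
|\langle\omega_v\rangle-1|\le\beta/8,\qquad|\langle\omega_v\bar W_v\rangle-p^\delta|\le\beta/8 .
\]
Hence $|\langle\omega_v(\bar W_v-p)\rangle|\ge3\beta/4$.

In the null system, the variance of the estimator given the treatments is $\sum_v\omega_v^2/(4n^2)$, so $E_0\omega_v^2\le4n^2$. Split according to whether $|\bar W_v-p|\le\beta/2$. Nonnegativity of $\omega_v$, the Cauchy--Schwarz inequality and Hoeffding's inequality give
\[
|\langle\omega_v(\bar W_v-p)\rangle|\le\frac\beta2\langle\omega_v\rangle+2\sqrt2\,n\exp(-J^{d+1}\beta^2/4).
\]
The first term is at most $9\beta/16$, so the sum is less than $3\beta/4$ when $C'$ is large. This contradiction shows that the worst-case error exceeds $b\beta/16\ge e^{-CJ}$.

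\medskip\noindent\emph{Part (b).} We use additive secret sharing to count all treatments in a large region. Tile the study with boxes of side $J$ and duration $2J$. In each box, call one corner the root, and give every other site a parent among its neighbors that is one step closer to the root. A site at distance $k$ from the root is active on days $1,\dots,2J-k$ of the box. Let $M\ge J^{d+1}$ be the number of active site-days. All arithmetic is modulo $2(M+1)$.

Each active site forms a subtotal by adding its treatment, the amount it kept the day before and the amounts its children sent the day before. On day $1$ it uses only its treatment. A site other than the root sends a fresh uniform amount to its parent and keeps the rest, except that it sends everything on its last active day. The root adds a fresh uniform amount to its subtotal with probability $1/2$ each day, and keeps the result. A state consists of the amounts kept and sent and the outcome. Inactive sites hold zeros.

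This system mixes rapidly. Start from any states, and consider a day $k\ge2$ days later in the same box. The active sites form a tree, and each of its edges carried a fresh uniform amount the day before. So the subtotals are uniform given their sum, and the law of the box's states depends on the starting states only through the law of this sum. Except with probability $2^{-k}$, the root has added a uniform amount to the sum. The total variation distance between two starts is thus at most $2^{-k}$, and it is zero if a new box has begun. Different boxes evolve independently, and a set $U$ meets at most $|U|$ of them. This proves the required bound under every $P^A$, the case $k=1$ being trivial.

With probability $4^{-J}$, the root's final amount is the number $\Sigma$ of treated active site-days. Otherwise it is uniform and independent of the treatments. Let $L$ be the likelihood ratio of the $M$ active treatments, and write $1\{L>1\}=\phi(\Sigma)$. Extend $\phi$ to all residues by $\phi(j+M+1)=-\phi(j)$, so that it has mean zero under the uniform law. Let the root's final outcome be Bernoulli with mean $\{1+\phi(\text{final amount})\}/2$, and let all other outcomes be fair coins.

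This is the setting of \eqref{lecam} with $f=4^{-J}1\{L>1\}$. By \eqref{aff}, $E_0\sqrt L\le1/n$ when $C'$ is large. Hence $E_0f^2\le1/n$ and $E_1f\ge4^{-J}/2$, and \eqref{lecam} gives an error of at least $e^{-CJ}$. \qed

\subsection*{S.5\quad Proof of Theorem~\ref{t4}}

Fix $v=(i,t)$. Give each site-day $u$ through day $t$ a switch $s_u\in[0,1]$, and let it use the kernel $M_u=(1-s_u)M^0_u+s_uM^1_u$. By convexity, these kernels also satisfy the bound in Assumption~\ref{a5}. They correspond to the weights $1+s_u\eta_u$, so the mean of $Y_v$ is the multi-affine polynomial
\[
\mu(\mathbf s)=\sum_UE(Y_v\eta_U)\prod_{u\in U}s_u .
\]
Write $\partial_U\mu$ for its mixed derivative in the switches of $U$, and put $z=2/(1+\rho)>1$.

\medskip\noindent\emph{Step 1: derivatives of all orders.} We claim that for all real switches $\mathbf s$ in $[0,1]$,
\begin{equation}\label{major}
\sum_{U\ne\emptyset}\sigma^{|U|}z^{\size_v(U)}|\partial_U\mu(\mathbf s)|\le1,
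\end{equation}
and that $\partial_U\mu=0$ if $\size_v(U)=\infty$.

For a function $F$ of one day's states and a set $S$ of sites, define
\[
\|F\|_S=\sup_{x,x'}\Big|\sum_{R\subseteq S}(-1)^{|R|}F(x'_R,x_{R^c})\Big| .
\]
A signed measure of total mass zero is a multiple of a difference of two probability measures, and we call the smallest such multiple its norm. Suppose a product measure has such factors at the sites of $S$ and probability measures elsewhere. Then the integral of $F$ is at most $\|F\|_S$ times the product of the norms, in absolute value.

The transition on day $k$ is the product measure $\bigotimes_jM_{j,k}$. The inputs of factor $j$ are the previous states in $\mathcal N_j$ and the switch $s_{j,k}$. Differentiating in a switch is the same as taking the difference between its values $1$ and $0$. By telescoping, the difference of a product in one input is a sum of products. In each of them exactly one factor is differenced, and every other factor has that input fixed at one of its two values.

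Repeat this for the states in a set $S'$ and the switches in a set $U_k$. We obtain a sum over all ways of assigning each of these inputs to one factor that reads it. A factor $j$ that receives a nonempty set $I$ of inputs has total mass zero. Its norm is at most $m_j(I)$, defined as the Dobrushin coefficient of $M_{j,k}$ in that input if $I$ is a single state, and as $2^{|I|-1}$ otherwise. Therefore the transition operator $P_k$ satisfies
\begin{equation}\label{step}
\|(\partial_{U_k}P_k)F\|_{S'}\le\sum_Sw_k(S,S',U_k)\|F\|_S,\qquad
w_k(S,S',U_k)=\sum\prod_{j\in S}m_j(I_j).
\end{equation}
The last sum is over partitions of the inputs $S'$ and $U_k$ into nonempty sets $I_j$ of inputs of the factors $j\in S$. In particular $w_k(\emptyset,\emptyset,\emptyset)=1$.

Put $\lambda=(1-\rho)/(8\Delta^2)$, so that $\sigma=(1-\rho)\lambda/12$. Give each state the weight $\lambda$ and each switch the weight $\sigma$, and let ${\rm wt}(I)$ be the product of the weights in $I$. Since $2\Delta\lambda\le1$,
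\begin{align*}
\sum_{I\ne\emptyset}m_j(I)\,{\rm wt}(I)
&\le\rho\lambda+\tfrac12\{(1+2\lambda)^\Delta-1-2\Delta\lambda\}+\sigma(1+2\lambda)^\Delta\\
&\le\rho\lambda+2\Delta^2\lambda^2+3\sigma=\lambda/z .
\end{align*}
Dropping the requirement that the $I_j$ be disjoint gives
\begin{equation}\label{gen}
z^{|S|}\sum_{S',U_k}w_k(S,S',U_k)\lambda^{|S'|}\sigma^{|U_k|}\le\lambda^{|S|}.
\end{equation}

Let $U\ne\emptyset$ have part $U_k$ on day $k$. Iterate \eqref{step} from $F=y_v$, for which $\|F\|_{\{i\}}\le1$ and $\|F\|_S=0$ unless $S\subseteq\{i\}$. This gives
\[
|\partial_U\mu(\mathbf s)|\le\sum_{S_1,\dots,S_{t-1}}\ \prod_{k=1}^tw_k(S_k,S_{k-1},U_k),\qquad S_0=\emptyset,\ S_t=\{i\}.
\]
The choice $S_t=\emptyset$ does not contribute, because it forces $U=\emptyset$. In any nonzero term, $\bigcup_kS_k\times\{k\}$ is a lineage that contains $U$, so $\size_v(U)\le\sum_k|S_k|$. Multiply each term by $\prod_k\sigma^{|U_k|}z^{|S_k|}$, sum over $U$, and apply \eqref{gen} for $k=1,\dots,t$ in turn. The total is at most $\lambda\le1$, which proves the claim.

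\medskip\noindent\emph{Step 2: bias.} Let $\psi(s)=\mu(s,\dots,s)$, so that the target is $\psi(1)$. Taylor expansion around each point of $[0,1]$ and \eqref{major} show that $|\psi|\le2$ at all complex points within distance $\sigma$ of $[0,1]$.

We now follow Barvinok (2016, Section 2.2). Put $R=(1-e^{-1-2/\sigma})/(1-e^{-2/\sigma})>1$. For $|\xi|\le R$, the real part of $\varphi(\xi)$ lies in $[-\sigma/2,1+\sigma/2]$, and its imaginary part is at most $\pi\sigma/4$ in absolute value. So $\varphi(\xi)$ is within distance $\sigma$ of $[0,1]$, and by Cauchy's estimate the $j$th Taylor coefficient of $\psi\circ\varphi$ is at most $2R^{-j}$ in absolute value.

These coefficients sum to $\psi(1)$, because $\varphi(1)=1$. Those with $j\le J$ sum to $\sum_Ua_{|U|}E(Y_v\eta_U)$, because $a_k$ is the sum of the coefficients of $\varphi^k$ up to degree $J$. Finally, $0\le a_k\le1$ and $a_k=0$ for $k>J$. So by \eqref{major} at $\mathbf s=0$, deleting the sets with $\size_v(U)>m$ changes this sum by at most $\sigma^{-J}z^{-m}$. The absolute bias of \eqref{est2} is thus at most
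\[
2R^{-J}/(R-1)+\sigma^{-J}z^{-m}.
\]
Take $m=C_1J$, with the integer $C_1$ so large that the second term is at most $R^{-J}$.

\medskip\noindent\emph{Step 3: variance.} Let $G_v$ be the summand of \eqref{est2}. The encoding of Section~S.2 shows that there are at most $2\cdot2^{\Delta m}$ lineages with at most $m$ members. By Lemma~\ref{l1}, the second moment of $G_v$, also given any states on day $t-m$, is at most
\[
V=2\big[2^\Delta\{1+(\delta-1)^2/(4\delta)\}\big]^m .
\]
Thus $E(G_v\mid\G_{t-m})$ is a function of at most $\Delta^m$ states, bounded by $V^{1/2}$. By \eqref{step} with $|S'|=1$ and $U_k=\emptyset$, each day's transition shrinks $\sum_j\|F\|_{\{j\}}$ by the factor $\rho$. Hence for $h\ge m$,
\[
|E(G_v\mid\G_{t-h})-EG_v|\le2\Delta^mV^{1/2}\rho^{h-m}.
\]
This is at most $R^{-J}$ for $h=C_2J$ with $C_2$ a large integer. Lemma~\ref{l2} with $Q=\Delta^{12h}$ now gives
\[
\RMSE(\tilde\tau_{J,m})\le CR^{-J}+e^{C_3J}n^{-1/2},
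\]
where all constants depend only on $\Delta,\rho$ and $\delta$. Take $J=\lceil\log n/(4C_3)\rceil$. \qed

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\item Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. \emph{Journal of the American Statistical Association} 114.
\item Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference} 11.
\item Dobrushin, R. L. and Shlosman, S. B. (1987). Completely analytical interactions: constructive description. \emph{Journal of Statistical Physics} 46.
\item Farias, V., Li, A., Peng, T. and Zheng, A. (2022). Markovian interference in experiments. \emph{Advances in Neural Information Processing Systems} 35.
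\item Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics} 51.
\item Jia, S., Kallus, N. and Yu, C. L. (2023). Clustered switchback experiments: near-optimal rates under spatiotemporal interference. arXiv:2312.15574.
\item Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\item Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association} 114.
\item Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. \emph{Annals of Statistics} 50.
\item Maes, C. and Shlosman, S. B. (1991). Ergodicity of probabilistic cellular automata: a constructive criterion. \emph{Communications in Mathematical Physics} 135.
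\item Olivieri, E. and Picco, P. (1990). Cluster expansion for $d$-dimensional lattice systems and finite-volume factorization properties. \emph{Journal of Statistical Physics} 59.
\item Papadogeorgou, G., Imai, K., Lyall, J. and Li, F. (2022). Causal inference with spatio-temporal data: estimating the effects of airstrikes on insurgent violence in Iraq. \emph{Journal of the Royal Statistical Society, Series B} 84.
\item Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM Journal on Computing} 46.
\item Qu, G., Lin, Y., Wierman, A. and Li, N. (2020). Scalable multi-agent reinforcement learning for networked systems with average reward. \emph{Advances in Neural Information Processing Systems} 33.
\item Rigol, M., Bryant, T. and Singh, R. R. P. (2006). Numerical linked-cluster approach to quantum lattice models. \emph{Physical Review Letters} 97.
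\item Shi, C., Wan, R., Song, G., Luo, S., Zhu, H. and Song, R. (2023). A multiagent reinforcement learning framework for off-policy evaluation in two-sided markets. \emph{Annals of Applied Statistics} 17.
\item Tchetgen Tchetgen, E. J., Fulcher, I. R. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. \emph{Journal of the American Statistical Association} 116.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wu, X., Weinberger, K. R., Wellenius, G. A., Dominici, F. and Braun, D. (2024). Assessing the causal effects of a stochastic intervention in time series data: are heat alerts effective in preventing deaths and hospitalizations? \emph{Biostatistics} 25. arXiv:2102.10478.
\end{description}

\end{document}
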